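# Mixed Linear Regression Takes log* n Least-Squares Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating Minimization (AM) is known to converge super-linearly for noiseless mixed linear regression, with an iteration count of order $\log\log(1/\epsilon)$. We ask how fast any method built from least-squares solves can be. For two components, Gaussian covariates and $n$ proportional to the dimension $d$, the optimal number of solves is $\log^*\min\{1/\epsilon,n\}$, up to an additive constant. Here $\log^*$ is the iterated logarithm. A variant of AM attains this count without sample splitting and ends with exact recovery. The lower bound covers all adaptive algorithms whose solves have stretched-exponential precision. Gradient methods need $\Theta(\log(1/\epsilon))$ steps. This description holds above an explicit threshold on $n/d$. Below the threshold of message passing, $n^{1/3}$ adaptively chosen convex programs still leave a constant error.

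## 1 INTRODUCTION

Consider the observations
$$y_i=\langle x_i,\theta^*_{\ell_i}\rangle,\qquad i=1,\dots,n. \tag{1}$$
The covariates $x_i\in\mathbb R^d$ form the rows of a matrix $X$, and the labels $\ell_i\in[k]$ are hidden. The task is to recover the regressors $\theta_1^*,\dots,\theta_k^*$.

The usual algorithms for (1) share one primitive. AM, EM, and trimmed or reweighted least squares all inspect residuals, choose weights, and solve a least-squares problem. Yi et al. (2014) [YCS14] proved a linear rate for AM. Ghosh and Ramchandran (2020) [GR20] improved this to order $3/2$, using fresh samples in each iteration. Chandrasekher et al. (2021) [CPT21] showed that $3/2$ is the exact order of sample-split AM in the noiseless symmetric model. Super-linear rates are also known for trimmed least squares [SS19] and for EM [LH24]. Each of these rates has finite order, which gives $\log\log(1/\epsilon)$ iterations at best.

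The aim of [GR20] was to explain why AM outruns gradient methods, and the slowness of the latter was supported there by experiments. Two questions remain. Is the speed-up out of reach for every gradient method? And how much speed can least-squares solves provide?

The lower bounds we know do not answer the second question. Simchowitz (2018) [Sim18] treats gradient queries for convex quadratics. Celentano et al. (2020) [CMW20] show that Bayes approximate message passing (AMP) is optimal among Lipschitz first-order methods with a fixed number of steps. Celentano and Montanari [CM19] treat a single convex program.

**Our Contributions:**

- We give a variant of AM whose error bound falls from $\varepsilon$ to $\exp(-\varepsilon^{-1/2})$ in one round. It reuses the same samples, handles any fixed $k$, and needs only slightly more than $d$ samples per component (Theorem 1).
- We prove that no adaptive choice of weights, targets and ridge penalties saves more than a constant number of solves. We also prove that all gradient methods converge at most linearly (Theorem 2).
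- For an initial guess of any fixed quality, we locate the sample ratio at which the complexity changes from polynomial to $\log^*n$ (Theorem 3).

The upper bound borrows from adaptive data analysis [DFH+15] the idea that added noise permits data reuse. The lower bounds use a Kac–Rice change of variables. Asgari et al. (2025) [AMS25] apply such a formula to a single empirical risk. Zhang and Li (2026) [ZL26] control the resulting determinants for a fixed number of linear programs. Celentano et al. (2025) [CCPV25] derive a state evolution for regular sequences of convex programs by other means. Our Lemma 2 allows polynomially many programs, very poor conditioning, and arbitrary measurable dependence on earlier answers.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm. For a matrix $M$, $M_t$ is column $t$ and $M_{<t}$ consists of the earlier columns. The number $\log^*x$ counts how often $\log$ must be applied to $x$ to reach a value at most $1$. Constants $c,C>0$ may depend on the fixed model parameters and may change between lines. Throughout, $n$ is large.

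## 2 ALTERNATING EXCLUSION FOR THE MIXTURE OF REGRESSIONS

AM gives each sample to the regressor that fits it best. At error $\varepsilon$, it mislabels a fraction of order $\varepsilon$. We instead fit regressor $j$ on the samples that every other regressor clearly fails to explain:
$$A_j(\theta)=\{i:\ |y_i-\langle x_i,\theta_l\rangle|>\kappa\ \text{ for all } l\ne j\}.$$
A wrong sample then enters only through a Gaussian deviation of size $\kappa/\varepsilon$.

The first round uses a routine $\mathrm{Clip}(A,\vartheta,\tau,N)$. It repeats the following update $N$ times and returns $\vartheta$:
$$\vartheta\leftarrow\vartheta+\frac{s_0}{n}\sum_{i\in A}x_i\,[\,y_i-\langle x_i,\vartheta\rangle\,]_\tau,\qquad \tau\leftarrow(1-a)\tau .$$
Here $[\cdot]_\tau$ truncates to $[-\tau,\tau]$, and $s_0,a$ are small constants.

Given a small $\varepsilon_1$, put $\varepsilon_{t+1}=\exp(-\varepsilon_t^{-1/2})$. Let $t_*$ be the first $t$ with $\varepsilon_t\le(\log n)^{-2}$, and reset $\varepsilon_t=0$ for $t>t_*$. The numbers $w_t=\varepsilon_t^{-1/4}$ satisfy $w_{t+1}\ge e^{w_t}$, so $t_*\le\log^*n$. Also $\varepsilon_{t_*}\ge1/n$.

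> **Algorithm 1: Alternating exclusion**
>
> **Input:** the data and a start $\theta^{(0)}_1,\dots,\theta^{(0)}_k$ of accuracy $\varepsilon_0$.
>
> For $t=1,\dots,t_*+2$ and $j\in J_t$:
> 1. Set $A=A_j(\theta^{(t-1)})$.
> 2. If $t=1$, set $\tilde\theta_j^1=\mathrm{Clip}(A,\theta_j^{(0)},\varepsilon_0,N)$, where $(1-a)^N\varepsilon_0\le\varepsilon_1$. Otherwise let $\tilde\theta^t_j$ be the least-squares fit on $A$.
> 3. Publish $\theta_j^{(t)}=\tilde\theta_j^t+\varepsilon_tg/\sqrt d$, with a fresh $g\sim\mathcal N(0,I_d)$.
>
> **Output:** the last fit of each regressor.

In general $J_t=[k]$. For $k=2$, we let $J_t$ alternate between $\{1\}$ and $\{2\}$, so each round after the first costs one solve.

### 2.1 The competing algorithms

Put $\eta=\exp(-n^{0.1})$. A *convex query* is a pair of $C^2$ functions $f:\mathbb R^n\to\mathbb R$ and $\rho:\mathbb R^d\to\mathbb R$ with
$$0\preceq\nabla^2f\preceq I/\eta,\qquad \eta I\preceq\nabla^2\rho\preceq I/\eta,\qquad \|\nabla f(0)\|,\|\nabla\rho(0)\|\le1/\eta .$$
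Its answer is the minimizer together with its fitted values:
$$\theta=\arg\min_\vartheta\ f(X\vartheta+\eta\xi)+\rho(\vartheta)-\eta\langle\xi',\vartheta\rangle,\qquad u=X\theta+\eta\xi .$$
The fresh standard Gaussian vectors $\xi,\xi'$ model arithmetic with about $n^{0.1}$ digits.

A *least-squares query* has constant diagonal $\nabla^2f$ and constant scalar $\nabla^2\rho$. A *gradient query* is a least-squares query with linear $f$. Gradient queries supply products with $X$ and $X^\top$. An *iteration* is one least-squares query and at most two gradient queries. Any other fixed number would give the same results.

An *algorithm* sees $y$ and an initial guess, and accesses $X$ through queries. Between queries it may perform any randomized measurable computation.

## 3 MAIN RESULTS

**Assumption 1.** The $x_i$ are i.i.d. $\mathcal N(0,I_d)$. The labels are i.i.d., independent of $X$, with fixed probabilities $p_j>0$. The ratio $n/d$ tends to $\delta\in(0,\infty)$.

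Call a start *stable* if it is a function of data-independent variables and of a bounded number of published vectors of the following kind. Given the data and its predecessors, each vector is $\mathcal N(m,\nu^2I/d)$ for a constant $\nu>0$. Moreover, for each $i$, some $m^{-i}$ computed from the same predecessors without sample $i$ satisfies $\|m-m^{-i}\|\le C/\sqrt d$ whenever
$$\|X\|\le2(\sqrt n+\sqrt d),\qquad \max_i\|x_i\|^2\le2d. \tag{2}$$
A start that is independent of the data is stable.

**Theorem 1.** *Suppose $\delta p_j>1$ for all $j$, and $1\le\|\theta_j^*-\theta_l^*\|\le D$ for $j\neq l$. There are constants $\kappa,s_0,a,\varepsilon_0$, depending only on $(\delta,p,D)$, with the following property. Take a stable start with $\max_j\|\theta_j^{(0)}-\theta_j^*\|\le\varepsilon_0$ with probability $1-o(1)$. For every small enough constant $\varepsilon_1$, with probability at least $1-2\varepsilon_1-o(1)$,*
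$$\|\tilde\theta_j^t-\theta_j^*\|\le\varepsilon_t\qquad\text{for all } t\le t_*+2,\ j\in J_t .$$
*In particular, Algorithm 1 recovers all regressors exactly in at most $\log^*n+2$ rounds.*

The sample condition is essentially necessary, since a component with fewer than $d$ samples is not determined.

### 3.1 No Faster Rate Is Possible

**Assumption 2.** We have $k=2$, and $P=[\theta_1^*,\theta_2^*]$ is a uniformly random orthonormal pair. The initial guess is $\Theta^{\rm in}=P+\sigma G^{\rm in}/\sqrt d$, where $G^{\rm in}$ is an independent standard Gaussian matrix and $\sigma>0$ is fixed.

**Theorem 2.** *Under Assumptions 1 and 2, let $\sqrt\eta\le\epsilon\le1/4$. Suppose an algorithm uses either*

*(a) at most $\log^*\min\{1/\epsilon,n\}-C$ iterations, or*

*(b) only gradient queries, and at most $c\log(1/\epsilon)-C$ of them.*

*Then its output satisfies $\min_j\|\hat\theta_j-\theta_j^*\|>\epsilon$ with probability at least $1-\exp(-n^{0.8})$.*

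The reason for (a) is that at error $\varepsilon$, most samples retain posterior probability at least $e^{-C/\varepsilon^2}$ for either label. No weighting of order $d$ samples can avoid this uncertainty.

### 3.2 The Sample Threshold

Let $z,g\sim\mathcal N(0,I_2)$ and a label $\ell$ be independent. For a $2\times2$ matrix $S\succeq0$, define
$$\Phi(S)=\mathrm{Cov}\big(\mathbb E[\,z-S^{1/2}g\mid z_\ell,\ S^{1/2}z+g\,]\big),\qquad \Psi(S)=\sigma^{-2}I+\delta\,\Phi(S).$$
The recursion $\Lambda_0=\sigma^{-2}I$, $\Lambda_{s+1}=\Psi(\Lambda_s)$ is the state evolution of Bayes AMP. Let $\delta_c$ be the supremum of those $\delta$ for which it stays bounded.

**Theorem 3.** *Under Assumptions 1 and 2:*

*(a) If $\delta<\delta_c$, every algorithm with at most $n^{1/3}$ convex queries has $\min_j\|\hat\theta_j-\theta_j^*\|\ge c$ with probability $1-o(1)$.*

*(b) If $\delta>\max\{\delta_c,1/p_1,1/p_2\}$ and $\sqrt\eta\le\epsilon\le1/4$, then $\log^*\min\{1/\epsilon,n\}+C$ iterations find both regressors to accuracy $\epsilon$ with probability $0.99$. So do $C\log(1/\epsilon)$ gradient queries.*

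*(c) The threshold $\delta_c$ is finite. If $p_1=p_2$, then $\delta_c>2$.*

For equal weights and $2<\delta<\delta_c$, each component has more than $d$ samples, yet polynomially many convex programs are needed. For $\delta>\delta_c$, the optimal iteration count is $\log^*\min\{1/\epsilon,n\}\pm C$.

Theorem 1 is proved in Section 5, and Theorem 3(b) in Section 4. The other proofs are in the Supplementary Material.

## 4 INITIALIZATION

We construct a stable start for Theorem 3(b). Put $C_s=(I+\Lambda_s)^{-1}$. Since $\Lambda_s$ is increasing and unbounded, Lemma 5 gives $(C_s)_{jj}\to0$ for some $j$. Starting from $B^0=0$ and $R^{-1}=0$, run
$$\Theta^s=(B^s+\sigma^{-2}\Theta^{\rm in})C_s,\qquad U^s=X\Theta^s-R^{s-1}C_s,\qquad R^s=\psi_s(U^s,y),$$
$$B^{s+1}=X^\top R^s/d-\delta\,\Theta^sD_s^\top+\nu G^s/\sqrt d .$$
Here $\psi_s$ acts on rows, $D_s$ is its limiting average Jacobian in the first argument, and $G^s$ is fresh Gaussian noise.

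We use the state evolution theorem ([JM13, Theorem 1]; see [TV23, Theorem 1] for mixed regression). For fixed $s$ and Lipschitz $\psi_s$, it gives the following limits of empirical row distributions, including second moments.

- The rows of $(XP,U^s)$ converge to a centered Gaussian $(z,m)$ whose covariance is the limiting Gram matrix of $(P,\Theta^s)$.
- A row of $\sqrt dB^{s+1}$ converges to $\delta\,\mathbb E[\partial_z\psi_s(m,z_\ell)]$ times the corresponding row of $\sqrt dP$, plus independent $\mathcal N(0,\delta\,\mathbb E\psi_s\psi_s^\top+\nu^2I)$ noise.

Take $\nu=0$ and $\psi_s=C_s^{-1}(\mathbb E[z\mid m,z_\ell]-m)$. Both expectations then equal $\Phi(\Lambda_s)$, and the recursion gives squared error $(C_s)_{jj}$ for column $j$.

By Stein's identity, the first expectation is a covariance of $\psi_s$ with a Gaussian vector. The recursion is therefore continuous under $L^2$ approximation of $\psi_s$ and as $\nu\to0$. So bounded Lipschitz $\psi_s$, a small $\nu>0$ and a fixed number of steps estimate $\theta_j^*$ within $\varepsilon_0$.

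Row $i$ of $R^s$ depends only on sample $i$, on $\Theta^{\rm in}$ and on the published $B$'s. Dropping it changes the mean of $B^{s+1}$ by at most $C/\sqrt d$, so this estimate is stable. For the other regressor $l$, run $\mathrm{Clip}(A_l,0,1,N)$ with a large constant $N$, and publish the result with noise of small constant size. Lemma 1 below shows that it is accurate and stable.

Now apply Algorithm 1, stopping early once both fits have accuracy $\epsilon/2$. Each round after the first is one iteration. For the gradient-only claim, run Clip with $N=C\log(1/\epsilon)$ for each regressor.

Finally, couple the exact run with the run that uses the oracle, taking ridge $\eta$ in the least-squares fits. While the sets $A_j$ agree, all computed quantities differ by at most $n^C\eta$. A set can differ only if some absolute residual lies within $\sqrt\eta$ of $\kappa$. Through round $t_*$, the published noise has size at least $1/n$, so this has probability $o(1)$. The last set contains no wrong sample in either run. This proves Theorem 3(b). ∎

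## 5 PROOF OF THEOREM 1

Choose $\gamma>0$ with $\delta p_j>1+5\gamma$ for all $j$. For small $\kappa$ and $c_1\le1$, the following event $\mathcal G$ has probability $1-o(1)$:

- The bounds (2) hold.
- Each class $j$ has at least $(1+4\gamma)d$ samples with $|\langle x_i,\theta_j^*-\theta_l^*\rangle|>2\kappa$ for all $l\ne j$.
- Every set of at least $(1+\gamma)d$ rows of $X$ has smallest singular value at least $c_1\sqrt n$.

For the last item, an $m\times d$ Gaussian matrix satisfies $\mathbb P(s_{\min}\le t)\le(et\sqrt m/(m-d+1))^{m-d+1}$ [HMT11, Proposition A.3]. Take a union bound over at most $2^n$ sets.

Suppose all $\theta_l$ with $l\ne j$ have error at most a small constant $\varepsilon_*$. By (2), at most $Cn\varepsilon_*^2$ samples have $|\langle x_i,\theta_l-\theta_l^*\rangle|>\kappa$ for some such $l$. So $A_j(\theta)$ contains at most $Cn\varepsilon_*^2$ wrong samples. It contains at least $(1+2\gamma)d$ samples of class $j$, even after any one sample is removed.

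**Lemma 1.** *In this situation, if $\|\vartheta-\theta_j^*\|\le\tau$, then $\mathrm{Clip}(A_j(\theta),\vartheta,\tau,N)$ has error at most $(1-a)^N\tau$. The same holds with one sample removed, and the two outputs differ by at most $C\tau/\sqrt d$.*

*Proof.* Let $\Delta=\vartheta-\theta_j^*$ and $v=n^{-1}\sum x_i[\langle x_i,\Delta\rangle]_\tau$, summed over the class-$j$ samples in the set. By the singular value bound, at least $\gamma d$ of them have $|\langle x_i,\Delta\rangle|\ge c_1\|\Delta\|$. Hence $\langle\Delta,v\rangle\ge c\|\Delta\|^2$, while $\|v\|\le C\|\Delta\|$. For suitable $s_0$ and $a$, this gives $\|\Delta-s_0v\|\le(1-2a)\tau$. Wrong samples add at most $C\varepsilon_*\tau\le a\tau$. The error bound follows by induction.

Each update is a short gradient step on a smooth convex function, so it is nonexpansive. Removing a sample changes it by at most $C\tau/\sqrt d$, with the current $\tau$. These changes sum geometrically. ∎

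Fix $\varepsilon_0\le\varepsilon_*$ so small that removing sample $i$ changes $\langle x_i,\tilde\theta^1_j\rangle$ by at most $\kappa/4$. Take $3\varepsilon_1\le\varepsilon_*$.

Say that sample $i$ is *missed* in round $t$ if $\ell_i\in J_t$ and $|y_i-\langle x_i,\theta^{(t)}_{\ell_i}\rangle|>\kappa$. Only missed samples can enter a wrong set in round $t+1$. Put
$$M_t=\sum_{i\text{ missed in round }t}\ \max_j\,(y_i-\langle x_i,\theta_j^*\rangle)^2 .$$
Let $\mathcal H_t$ be the event that $\mathcal G$ holds, that the start is accurate, and that in each round $s\le t$ the added noises have norm at most $2\varepsilon_s$ and $M_s\le c_1^2n\varepsilon_{s+1}^2$.

Let $\tilde\theta_j^{s,-i}$ be the fit computed from the same published vectors without sample $i$. By Lemma 1 and the singular value bound, on $\mathcal H_{t-1}$ both $\tilde\theta^s_j$ and $\tilde\theta_j^{s,-i}$ have error at most $\varepsilon_s$ for all $s\le t$. We claim that for $t\le t_*$,
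$$\mathbb P(\mathcal H_{t-1},\ i\text{ is missed in round }t)\le e^{-c/\varepsilon_t}. \tag{3}$$

Assume (3) for now. For $t<t_*$, Cauchy–Schwarz and Markov's inequality give
$$\mathbb P(\mathcal H_{t-1}\setminus\mathcal H_t)\le Ce^{-c/\varepsilon_t}\varepsilon_{t+1}^{-2}+e^{-cd}\le\varepsilon_t+e^{-cd}.$$
In round $t_*$, a union bound shows that no sample is missed, except with probability $ne^{-c\log^2n}$. The next two rounds are then exact. Since $\sum_t\varepsilon_t\le2\varepsilon_1$, the theorem follows.

**Proof of (3).** Let $\mathbb P^{-i}$ be the joint law of the data and the published vectors when sample $i$ is omitted from all computations. Under either law, each published vector is conditionally Gaussian, with the same covariance. Call the difference of the two means, divided by the coordinate standard deviation, the *shift*.

The likelihood ratio is $e^{L-V/2}$, where $V$ is the sum of the squared norms of the shifts and $\mathbb E^{-i}e^{2L-2V}=1$. By Cauchy–Schwarz, any event $E$ on which $V\le v$ satisfies
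$$\mathbb P(E)\le e^{v/2}\,\mathbb P^{-i}(E)^{1/2}. \tag{4}$$

Put $r_{s,j}=y_i-\langle x_i,\tilde\theta_j^{s,-i}\rangle$. Under $\mathbb P^{-i}$, it is conditionally $\mathcal N(0,\|\tilde\theta_j^{s,-i}-\theta^*_{\ell_i}\|^2)$. For $s\ge2$ and $i$ in the fitted set $A$,
$$\tilde\theta_j^s-\tilde\theta_j^{s,-i}=(X_A^\top X_A)^{-1}x_i\,r_{s,j}.$$
So the in-sample residual is at most $|r_{s,j}|$ in absolute value, and on $\mathcal H_{s-1}$ the shift has norm at most $C|r_{s,j}|/\varepsilon_s$. In round 1 the shift has norm at most $C/\varepsilon_1$. The start contributes a constant to $V$.

Set $K_1=\varepsilon_t^{-1/2}$ and $K_{s+1}=C_1K_s/\varepsilon_s$. For small $\varepsilon_1$, induction gives $\prod_{s<t}(C_1/\varepsilon_s)\le\varepsilon_t^{-1/4}$, so $K_t\le\varepsilon_t^{-3/4}$. Let
$$E_s=\mathcal H_{s-1}\cap\{|r_{s',j}|\le K_{s'}\text{ for all }s'<s,\ j\in J_{s'}\}.$$
For any prescribed $b>0$, taking $C_1$ large and then $\varepsilon_1$ small ensures that on $E_s$ the value of $V$ before round $s$ is at most $bK_s^2$. By (4),
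$$\mathbb P\big(E_s,\ \max_j|r_{s,j}|>K_s\big)\le e^{bK_s^2/2}\big(2k\,e^{-K_s^2/(2(D+1)^2)}\big)^{1/2}\le e^{-cK_s^2},$$
$$\mathbb P\big(E_t,\ \ell_i\in J_t,\ |r_{t,\ell_i}|>\kappa/4\big)\le e^{bK_t^2/2}\big(2e^{-\kappa^2/(32\varepsilon_t^2)}\big)^{1/2}\le e^{-c/\varepsilon_t^2}.$$
Outside these events, a miss requires the noise of round $t$ to move the prediction by $\kappa/2$. That has probability at most $2e^{-\kappa^2/(16\varepsilon_t^2)}$. Summing the bounds proves (3). ∎

## 6 CONCLUSION

The separation that [GR20] observed holds against every gradient method. Least-squares solves can also do much better than any fixed order of convergence: each one can exponentiate the precision, and none can do more.

These results are asymptotic, and the additive constants may dominate at practical sizes. The lower bounds are proved for the slightly inexact oracle of Section 2.1. The case $\eta=0$ remains open.

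## SUPPLEMENTARY MATERIAL

### A. Replacing the design by Gaussian channels

Fix an algorithm with $T\le2n^{1/3}$ queries. Let $Z=XP$, and let $\omega$ collect $P$, $\Theta^{\rm in}$, the labels and the algorithm's randomness. For the answer $(\theta_t,u_t)$ to the query $(f_t,\rho_t)$, put
$$r_t=-\nabla f_t(u_t),\quad v_t=\nabla\rho_t(\theta_t),\quad W_t=\nabla^2f_t(u_t),\quad \Gamma_t=\nabla^2\rho_t(\theta_t).$$
Collect the vectors as columns of $\Theta,U,R,V$, and the oracle noise as columns of $\Xi,\Xi'$. The optimality conditions are
$$U=X\Theta+\eta\Xi,\qquad V=X^\top R+\eta\Xi'. \tag{5}$$

We measure progress by the $2\times2$ matrix $S$ defined by
$$x^\top Sx=\max_{b\ne0}\frac{\langle Px,\Theta b\rangle^2}{\|(I-PP^\top)\Theta b\|^2+\eta^2\|b\|^2}. \tag{6}$$
We may project the outputs onto the unit ball and append two gradient queries with $f=0$ and $\rho=\|\cdot-\hat\theta_j\|^2/2$. Then, for $\sqrt\eta\le\epsilon\le1/4$ and outside probability $e^{-cn}$,
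$$\min_j\|\hat\theta_j-\theta_j^*\|\le\epsilon\quad\Longrightarrow\quad\|S\|\ge1/(4\epsilon^2). \tag{7}$$

A *parameter* is a tuple $\pi=(A,B,L,L',\alpha,\beta)$. Here $\alpha,\beta\in\mathbb R^{2\times T}$, and the other four matrices are $T\times T$ and upper triangular. The diagonals of $A,B$ are positive, and the diagonals $l_t,l_t'$ of $L,L'$ are nonnegative. Define
$$Q=RB^{-1},\qquad Y=UA^{-1}-QL,\qquad G=Y-Z\alpha,$$
$$F=\Theta A^{-1},\qquad Y'=VB^{-1}+FL',\qquad G'=Y'-P\beta .$$
Also put $\lambda_t=l_tA_{tt}/B_{tt}$, $\mu_t=l_t'B_{tt}/A_{tt}$, and
$$h_t=\lambda_tW_t(I+\lambda_tW_t)^{-1},\qquad h_t'=\mu_t(\Gamma_t+\mu_tI)^{-1}.$$

Up to terms determined by earlier answers,
$$Y_t=\frac{u_t+\lambda_t\nabla f_t(u_t)}{A_{tt}},\qquad Y'_t=\frac{\nabla\rho_t(\theta_t)+\mu_t\theta_t}{B_{tt}}. \tag{8}$$
Both maps are diffeomorphisms, so the answers can be reconstructed successively from $(Y,Y')$. Let $\mathbb P_\pi$ be the law under which $Z,G,G'$ are independent standard Gaussian matrices, independent of $\omega$. Given $\omega$, the triple $(Z,\Theta,U)$ then has density
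$$q_\pi=\frac{\varphi(Z)\varphi(G)\varphi(G')}{(\det A)^n(\det B)^d}\prod_t\det(I+\lambda_tW_t)\det(\Gamma_t+\mu_tI),$$
where $\varphi$ is the standard Gaussian density. Under $\mathbb P_\pi$, the answers are generated from the noisy observations $Z\alpha+G$ and $P\beta+G'$.

Let $\mathcal C_\pi$ be the event that the following hold for all $t$, with a large constant $C_0$:

- **(i)** $\|Q\|\le1+1/n$, $\ \|F-P\alpha\|\le1+1/n$, and $\|P^\top F-\alpha\|\le1/n$.
- **(ii)** $\|\beta-(Z-G\alpha^\top)^\top Q\|\le n^{0.46}(1+\|\alpha\|)$.
- **(iii)** $l_t,l_t'\le C_0\sqrt n$, and $\|\beta_t-l_t'\alpha_t\|\le C_0\sqrt n\,(1+\|\alpha_{<t}\|)$.
- **(iv)** $|\operatorname{tr}h_t-\operatorname{tr}h_t'|\le2n^{0.95}$.

Call $\pi$ *viable* if $\mathbb P_\pi(\mathcal C_\pi)\ge\exp(-n^{0.85})$.

**Lemma 2.** *In the true model, with probability at least $1-\frac12\exp(-n^{0.8})$, some viable $\pi$ has $\|S-\alpha\alpha^\top\|\le1/n$.*

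*Proof.* **Step 1: the true density.** Condition on $\omega$. Add an independent corner to form the standard Gaussian matrix
$$\mathbb X=\begin{pmatrix}X&\Xi\\ \Xi'^\top&*\end{pmatrix}.$$
The event $\|\mathbb X\|\le C\sqrt n$ fails with probability at most $e^{-cn}$. Let $p$ be the density of $(Z,\Theta,U)$ restricted to this event.

Given $X$ and the earlier answers, (5) is a bijection from $(u_t,\theta_t)$ to $(\xi_t,\xi_t')$. Its Jacobian is $\eta^{-n-d}\det(\Gamma_t+X^\top W_tX)$. We change variables one query at a time, so no continuity in earlier answers is needed.

Fix a value of $(Z,\Theta,U)$. This fixes $R,V,W_t,\Gamma_t$. Define
$$\mathcal L\mathbb X=(XP,\ X\Theta+\eta\Xi,\ X^\top R+\eta\Xi'),\qquad \mathcal D=\prod_t\det(\Gamma_t+X^\top W_tX).$$
By Fubini, $p$ is the density of $\mathcal L\mathbb X$ at $(Z,U,V)$, multiplied by
$$\mathbb E\big[\mathcal D\,\mathbf 1\{\|\mathbb X\|\le C\sqrt n\}\ \big|\ \mathcal L\mathbb X=(Z,U,V)\big].$$
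Where $p>0$, the restrictions on queries bound $\Theta,U,R,V$ by $\eta^{-C}$.

**Step 2: the Gaussian factor.** Let $\bar P=\binom P0$, $\bar\Theta=\binom\Theta{\eta I}$ and $\bar R=\binom R{\eta I}$. Define $A,B$ by the QR factorizations
$$(I-\bar P\bar P^\top)\bar\Theta=\bar HA,\qquad \bar R=\bar QB,$$
and put $\alpha=P^\top\Theta A^{-1}$. Then $\|A^{-1}\|,\|B^{-1}\|\le1/\eta$ and $\bar\Theta A^{-1}=\bar P\alpha+\bar H$. Also $S=\alpha\alpha^\top$, and (i) holds with $0$ in place of $1/n$.

The value $\mathcal L\mathbb X$ depends only on the orthogonal projection
$$\mathbb X'=\mathbb X-(I-\bar Q\bar Q^\top)\,\mathbb X\,(I-\bar P\bar P^\top-\bar H\bar H^\top).$$
This matrix has rank at most $2T+2$ and norm at most $2\|\mathbb X\|$. It ranges over a space of dimension $2n+(n+d)T+T^2$, on which $\mathcal L$ has a kernel of dimension $T^2$.

Given the first block of $\mathcal L\mathbb X$, the second has covariance $I_n\otimes A^\top A$. Given $(XP,X\Theta,\Xi)$, the third has covariance $\Pi\otimes R^\top R+\eta^2I$, where $\Pi$ is a projection of rank at least $d-T-2$. Further conditioning only decreases a Gaussian covariance. Hence
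$$\det\mathrm{Cov}(\mathcal L\mathbb X)^{1/2}\ge\eta^{CT^2}(\det A)^n(\det B)^d.$$

Let $\mathcal F$ be the set of $\mathbb X'$ with $\mathcal L\mathbb X'=(Z,U,V)$ and $\|\mathbb X'\|\le2C\sqrt n$. Its volume is at most $n^{CT^2}$. Let $\mathbb X_0\in\mathcal F$ have least Frobenius norm. Integrating over $\mathcal F$ gives
$$p\le\eta^{-CT^2}\,\frac{(2\pi)^{-n-(n+d)T/2}\,e^{-\|\mathbb X_0\|_F^2/2}}{(\det A)^n(\det B)^d}\ \sup_{\mathcal F}\mathbb E[\mathcal D\mid\mathbb X']. \tag{9}$$

**Step 3: the determinants.** In eigenbases of $W$ and $\Gamma$, Cauchy–Binet gives
$$\det(\Gamma+X^\top WX)=\sum_{|I|=|J|}\ \prod_{i\in I}w_i\prod_{j\notin J}\gamma_j\ \det(X_{IJ})^2. \tag{10}$$
By the rank bound, each minor has degree at most $2T+2$ in $\mathbb X'$. So $\mathbb E[\mathcal D\mid\mathbb X']$ is a nonnegative polynomial of degree at most $q=8T^2$, in at most $n^2$ variables.

Expand it in normalized Hermite polynomials. There are at most $n^{Cq}$ of them, each bounded by $n^{Cq}$ on $\mathcal F$. By Gaussian hypercontractivity ($\|\cdot\|_2\le C^q\|\cdot\|_1$ in degree $q$), each coefficient is at most $C^q\,\mathbb E\mathcal D$. Thus the supremum in (9) is at most $n^{CT^2}\mathbb E\mathcal D$.

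The determinant of an $m\times m$ Gaussian matrix has $2T$-th moment
$$\prod_{s=0}^{T-1}\frac{(m+2s)!}{(2s)!}\le(m!)^T(m+2T)^{2T^2}.$$
Apply Hölder's inequality to $\mathcal D$ and Minkowski's inequality to (10). For some integers $0\le m_t\le d$,
$$\mathbb E\mathcal D\le n^{CT^2}\prod_tm_t!\,e_{m_t}(W_t)\,e_{d-m_t}(\Gamma_t),$$
where $e_m$ is the elementary symmetric polynomial of the eigenvalues.

Let $b(h,m)$ be the probability that independent Bernoulli variables, whose means are the eigenvalues of $h$, sum to $m$. Whenever $\lambda_t\mu_t=m_t$, expanding the determinants shows that the $t$-th factor above equals
$$\frac{m_t!}{m_t^{m_t}}\det(I+\lambda_tW_t)\det(\Gamma_t+\mu_tI)\,b(h_t,m_t)\,b(h_t',m_t). \tag{11}$$
Here $0^0=1$, and $m_t!/m_t^{m_t}\le3\sqrt d\,e^{-m_t}$.

**Step 4: completing the square.** Put $N=\bar Q^\top\mathbb X_0\bar H$. Choose upper triangular $L,L'$ with nonnegative diagonals such that
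$$N=L-L'^\top,\qquad l_tl_t'=m_t .$$
Then $\lambda_t\mu_t=m_t$. Define
$$\bar Z=\mathbb X_0\bar P,\quad \bar G=\mathbb X_0\bar H-\bar QL,\quad \bar G'=(I-\bar P\bar P^\top)\mathbb X_0^\top\bar Q+\bar HL',\quad \beta=\bar Z^\top\bar Q+\alpha L'.$$
This completes the choice of $\pi$. Deleting the last $T$ rows of $\bar Z,\bar G,\bar G'$ gives $Z,G,G'$.

We have $\bar Q^\top\bar G=-L'^\top$ and $\bar H^\top\bar G'=L^\top$. Splitting into orthogonal blocks, with Frobenius norms,
$$\|\bar Z\|^2+\|\bar G\|^2+\|\bar G'\|^2=\|\mathbb X_0\|^2-\|N\|^2+\|L\|^2+\|L'\|^2=\|\mathbb X_0\|^2+2\sum_tm_t .$$
The resulting factor $e^{\sum m_t}$ in (9) cancels the factors $e^{-m_t}$ from (11). Let $E$ be the sum of squares of the deleted entries. We obtain
$$p\le\eta^{-CT^2}\,q_\pi\cdot e^{-E/2}\prod_tb(h_t,m_t)\,b(h'_t,m_t). \tag{12}$$

Condition (iii) holds because $\|N\|\le C\sqrt n$ and
$$\beta_t-l_t'\alpha_t=\bar Z^\top\bar Q_t-\sum_{s<t}N_{ts}\alpha_s.$$
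Also $\beta=(\bar Z-\bar G\alpha^\top)^\top\bar Q$, so (ii) holds with room to spare if $E\le n^{0.9}$. Suppose instead that $E>n^{0.9}$, or that $|\operatorname{tr}h_t-\operatorname{tr}h'_t|>n^{0.95}$ for some $t$. Then the factor after $q_\pi$ in (12) is at most $e^{-cn^{0.9}}$, using Hoeffding's inequality in the second case.

**Step 5: rounding.** The entries of $\pi$ are at most $\eta^{-C}$. At fixed $(Z,\Theta,U)$, the function $\log q_\pi$ and the quantities in (i)–(iv) are $\eta^{-C}$-Lipschitz near $\pi$. Round $\pi$ to a grid of mesh $\eta^{C'}$ with $C'$ large. The grid is deterministic and has $\eta^{-CT^2}$ relevant points. Wherever the conclusion of the lemma fails, (12) gives
$$p\le\eta^{-CT^2}\sum_{\pi\text{ in the grid}}q_\pi\big(\mathbf 1\{\pi\text{ not viable}\}\,\mathbf 1_{\mathcal C_\pi}+e^{-cn^{0.9}}\big).$$
Integrate, average over $\omega$, and use $T^2\log(1/\eta)\le4n^{0.77}$. ∎

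Under $\mathbb P_\pi$, call an event *overwhelming* if it fails with probability at most $e^{-cn^{0.9}}$. For viable $\pi$, the event $\mathcal C_\pi$ meets every overwhelming event. We may therefore assume both when deducing inequalities about $\pi$.

Let $\mathcal O_t$ consist of $y$, $\Theta^{\rm in}$, the algorithm's randomness, $Y_{\le t}$ and $Y'_{\le t}$. It determines $Q_{\le t}$, $F_{\le t}$ and query $t+1$. Put $\Sigma_t=\sigma^{-2}I+\beta_{\le t}\beta_{\le t}^\top/d$.

**Lemma 3.** *Let $\mathcal V\subset\mathbb R^d$ be a subspace of dimension at most $T$ determined by $\mathcal O_t$. With overwhelming probability, for all $x\in\mathbb R^2$,*
$$\operatorname{dist}(Px,\mathcal V)^2\ge(1-o(1))\,x^\top(I+\Sigma_t)^{-1}x .$$

*Proof.* Write $M=[\sqrt d\,\Theta^{\rm in}/\sigma,\ Y'_{\le t}]=P\beta^++G^+$. Here $G^+$ is standard Gaussian and $\beta^+\beta^{+\top}=d\,\Sigma_t$. With overwhelming probability, all singular values of $[P,G^+/\sqrt d]$ are $1+O(n^{-0.05})$. Then
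$$\min_b\|Px-Mb\|^2\ge(1-o(1))\min_b\big(\|x-\beta^+b\|^2+d\|b\|^2\big)=(1-o(1))\,x^\top(I+\Sigma_t)^{-1}x.$$

Given $\mathcal O_t$, the law of $P$ is invariant under rotations that fix the columns of $M$. The projection of $P$ onto their orthogonal complement therefore spans a uniformly random plane there. With overwhelming probability, this plane has correlation $O(n^{-0.05})$ with the projection of $\mathcal V$. So adding $\mathcal V$ to the span of $M$ changes the distance by a factor $1-o(1)$. ∎

### B. Proof of Theorem 2

Put $b_t=1+\|\alpha_{\le t}\|_F+\|\beta_{\le t}\|_F/\sqrt n$.

**Lemma 4.** *Let $\pi$ be viable. If query $t$ is a gradient query, then $b_t\le Cb_{t-1}$. If it is a least-squares query and $b_{t-1}^2\le c\log n$, then $b_t\le\exp(Cb_{t-1}^2)$.*

*Proof.* Write $b=b_{t-1}$. By (iii), $b_t\le C(b+\|\alpha_t\|)$, so it suffices to bound $\|\alpha_t\|$. Here $h_t$ is diagonal, $h'_t=h'I$ for a scalar $h'$, and both are determined by $\mathcal O_{t-1}$. By (8),
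$$F_t=w'+\chi Y_t',\qquad l_tQ_t=w-h_tY_t,$$
where $w$, $w'$ and $\chi>0$ are determined by $\mathcal O_{t-1}$, and $\chi l_t'=h'$.

*Case 1: $h'\le1/2$.* By (iv), this includes every gradient query. By (i),
$$\|w'+\chi G_t'+P(\chi\beta_t-\alpha_t)\|\le2.$$
The vector $G_t'$ is independent of $(\mathcal O_{t-1},P)$. With overwhelming probability, its norm is at most $2\sqrt d$, and its component orthogonal to $w'$ and $P$ has norm at least $\sqrt d/2$. Hence $\chi\le4/\sqrt d$ and $\|w'+P(\chi\beta_t-\alpha_t)\|\le10$. Lemma 3 gives $\|\chi\beta_t-\alpha_t\|\le Cb$. Since
$$\chi\beta_t-\alpha_t=\chi(\beta_t-l_t'\alpha_t)-(1-h')\alpha_t,$$
condition (iii) gives $\|\alpha_t\|\le Cb$.

*Case 2: $h'>1/2$.* By (iv), $\operatorname{tr}h_t\ge d/3$. So at least $d/6$ diagonal entries of $h_t$ are at least $d/(6n)$. By (i), (iii) and $\|G_t\|\le2\sqrt n$,
$$\|w-h_tZ\alpha_t\|\le C\sqrt n. \tag{13}$$

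Given $Y_{<t}$, the rows of $Z$ are independent Gaussians. Call their means $m_i$. Their common covariance lies between $b^{-2}I$ and $I$. For a large constant $K$, with overwhelming probability, all but $d/12$ rows have $|y_i|,\|m_i\|\le K$. For such a row, Bayes' rule gives each label conditional probability at least
$$\varpi=\min_jp_j\cdot b^{-1}e^{-2K^2b^2}$$
given $\mathcal O_{t-1}$. Our assumption on $b$ ensures $\varpi\ge n^{-0.1}$.

Suppose the second coordinate of $\alpha_t$ is the larger in absolute value; the other case is symmetric. Under label 1, the entry $Z_{i2}$ remains Gaussian with variance at least $b^{-2}$. So there are at least $d/12$ rows in which the entry of (13) exceeds $c\|\alpha_t\|/b$ in absolute value with conditional probability at least $\varpi/2$.

These events are conditionally independent. By Chernoff's bound, at least $cn\varpi$ of them occur with overwhelming probability. Then (13) gives $\|\alpha_t\|\le Cb\,\varpi^{-1/2}\le e^{Cb^2}$. ∎

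Pad the algorithm so that every iteration has the same pattern of queries. By Lemma 4, one iteration takes $b$ to at most $e^{Cb^2}$. For a large constant $C'$, the quantity $C'b^2$ is therefore at most exponentiated in each iteration, as long as $b^2\le c\log n$.

Let $n'=\min\{1/\epsilon,n\}$. Under (a), including the appended queries, we get $b_T^2\le\log\log n'$, so the side condition holds throughout. Under (b), $b_T\le C^T$. In both cases, a suitable choice of constants gives $\|\alpha\alpha^\top\|+1/n<1/(4\epsilon^2)$ for every viable $\pi$. Lemma 2 and (7) finish the proof. ∎

### C. Proof of Theorem 3(a) and (c)

**Lemma 5.** *The map $\Phi$ is continuous and increasing in the semidefinite order. With $C_S=(I+S)^{-1}$, it satisfies $\Phi(S)\preceq\operatorname{diag}(p_j/(C_S)_{jj})$. If $S\succ0$, then $\Phi(S)\succ0$.*

*Proof.* For any $\alpha$ with $\alpha\alpha^\top=S$, rotating the noise shows that $\Phi(S)$ is the covariance of $\mathbb E[z-\alpha g\mid z_\ell,\alpha^\top z+g]$. Increasing $S$ appends columns to $\alpha$. The appended noise is independent of the old observations, so the old conditional mean is a conditional expectation of the new one. Jensen's inequality gives monotonicity.

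Given $\alpha^\top z+g$, we have $z\sim\mathcal N(m,C_S)$ and $z-\alpha g=C_S^{-1}(z-m)$. Thus $\Phi(S)$ is the Fisher information about $m$ in the mixture $\sum_jp_j\,\mathcal N(m_j,(C_S)_{jj})$, averaged over $m\sim\mathcal N(0,I-C_S)$. Continuity follows by dominated convergence. Revealing the label gives the upper bound. When $m_1\ne m_2$, the two partial derivatives of the mixture density are linearly independent, which gives positivity. ∎

**Part (a).** Choose $\delta'\in(\delta,\delta_c)$, and let $\Lambda$ be the limit of the recursion at $\delta'$. By Lemma 5, for some constant $\varepsilon>0$,
$$\Psi(\Lambda)=\Lambda-(\delta'-\delta)\Phi(\Lambda)\preceq\Lambda-4\varepsilon I.$$
We show that $S$ cannot lie just below $\Lambda$, and then that it cannot jump over this gap.

*The gap.* Let $\pi$ be viable, with $S_\pi=\alpha\alpha^\top\preceq\Lambda$. Put $M=\mathbb E_\pi[Z-G\alpha^\top\mid\mathcal O_T]$. Its rows are i.i.d. and sub-Gaussian, with covariance $\Phi(S_\pi)$. For any fixed $\varepsilon'>0$, with overwhelming probability,
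$$M^\top M/n\preceq\Phi(S_\pi)+\varepsilon'I,\qquad \|(Z-G\alpha^\top-M)^\top Q\|\le\varepsilon'\sqrt n\,\|Q\| .$$
For the second bound, truncate the rows of $Z-G\alpha^\top$ at a large constant, and center both parts given $\mathcal O_T$. The tail part has Frobenius norm at most $\varepsilon'\sqrt n/2$ by Bernstein's inequality. The bounded part has conditionally independent rows, and $Q$ is determined by $\mathcal O_T$. Hoeffding's inequality and a net of size $e^{CT}$ control this part.

By (i) and (ii), it follows that $\Sigma_T\preceq\Psi(S_\pi)+C\varepsilon'I$. In particular, $\Sigma_T$ is bounded.

For a unit vector $x$, take $b=\alpha^\top(I+S_\pi)^{-1}x$. By (i),
$$\|Px-Fb\|^2\le\|x-\alpha b\|^2+\|b\|^2+o(1)=x^\top(I+S_\pi)^{-1}x+o(1).$$
Lemma 3, applied to the span of $F$, now gives $S_\pi\preceq\Sigma_T+o(1)I$. By monotonicity of $\Psi$, we conclude that $S_\pi\preceq\Lambda-3\varepsilon I$. By Lemma 2, every algorithm satisfies
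$$S\preceq\Lambda-\varepsilon I\quad\Longrightarrow\quad S\preceq\Lambda-2\varepsilon I, \tag{14}$$
except with probability $\exp(-n^{0.8})$.

*No jump.* For $t\le T$ and $s\in[0,1]$, consider the algorithm that makes the first $t-1$ queries and then the query
$$\big(sf_t,\ \ s\rho_t+(1-s)\|\cdot\|^2/(2\eta)\big).$$
Use the same oracle noise for all $s$, and call its progress matrix $S(t,s)$.

By strong convexity, $S(t,s)$ is $\eta^{-C}$-Lipschitz in $s$ when $\|\mathbb X\|\le C\sqrt n$. At $s=0$ the answer is $\eta^2\xi_t'$. So (6) gives $S(t,0)\preceq S(t-1,1)+o(1)I$ whenever the right side is bounded.

Choose a grid of $\eta^{-C}$ values of $s$ on which consecutive matrices differ by at most $\varepsilon$. A union bound gives (14) for all $t$ and all grid points. Starting from $S=0$, induction along the grid shows that the final $S$ satisfies $S\preceq\Lambda$. By (7), both errors are bounded below by a constant.

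**Part (c).** Let $\mathcal J(\Delta)$ be the Fisher information matrix for the two means of a unit-variance mixture with weights $p_j$ and separation $\Delta$. By the proof of Lemma 5,
$$\Phi(sI)=(1+s)\,\mathbb E\,\mathcal J(\Delta),\qquad\Delta\sim\mathcal N(0,2s).$$
For $|\Delta|\ge1$ we have $\mathcal J(\Delta)\succeq cI$, since $\mathcal J$ is continuous, positive definite there, and tends to $\operatorname{diag}(p_j)$. So $\Phi(sI)\succeq c(1+s)I$ for $s\ge\sigma^{-2}$, and the recursion diverges for large $\delta$.

Now let $p_1=p_2$. For an observation $y$ from the unit-variance mixture,
$$x^\top\big(\tfrac12I-\mathcal J(\Delta)\big)x=\mathbb E\operatorname{Var}\big(x_\ell(y-m_\ell)\mid y\big).$$
This is always nonnegative, and it is at least $c\|x\|^2$ for $\Delta\in[1,2]$. For large $s$, that interval has probability at least $c/\sqrt s$. Hence
$$\Psi(sI)\preceq\big(\sigma^{-2}+\tfrac\delta2(1+s)-c\,\delta\sqrt s\big)I.$$
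At $\delta=2$ and large $s$, the right side is strictly below $sI$. This remains true for some $\delta>2$, and by monotonicity the recursion then stays below $sI$. Thus $\delta_c>2$. ∎
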